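\documentclass[12pt]{elsarticle}
\journal{}
\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \let\@oddfoot\@empty
 \let\@evenfoot\@empty
}
\makeatother

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[lemma]

\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\end{trivlist}}

\newcommand{\gap}{{\sf gap}}
\newcommand{\hgap}{{\sf hgap}}
\newcommand{\dif}{{\sf dif}}
\newcommand{\cost}{{\sf cost}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\begin{frontmatter}
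\title{Near-Optimal Two-Round Mechanisms for the Responsibility Gap: Monotone Constraints and Independent Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A designer can shrink the responsibility gap by choosing the order in which agents act, possibly adaptively and over many rounds. This article shows that two rounds are nearly optimal if the constraint is monotone, all choices are independent, and each agent takes her safest and her riskiest action with probability at least a fixed $\alpha>0$. Let $q$ be the probability of a violation. Letting a fixed panel of $O(\log(1/q))$ agents act last gives a gap within a factor $q^{-O(1)}$ of the smallest possible one, and diffusion within a constant factor of that of any turn-based mechanism. The constants depend on $\alpha$ only, and a randomised algorithm finds the panel in expected time polynomial in the input size and $1/q$. Under the same assumptions, for groups of a fixed size $k$ and for responsibility of order $k$, putting a panel last is optimal up to a constant power. Moreover, a gap of $\varepsilon$ is possible only if $k$ agents, named in advance, can reduce the probability of a violation to $\exp(1-\Omega(\log^{1/(k+1)}(1/\varepsilon)))$. The exponent $1/(k+1)$ is optimal.
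\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

When a collective decision ends in harm, we would like to be able to point to somebody who could have prevented it. We would also like the list of such agents to be short. A failure of the first requirement is called a {\em responsibility gap}, and a failure of the second is called {\em diffusion of responsibility}. Both depend on the procedure by which the decision is made, because what an agent can prevent depends on what she knows when her turn comes.

Most formal results on this subject describe the procedures that have no gap at all. Braham and van Hees~\cite{bh18} and Duijf and Van De Putte~\cite{dp22} studied this question for discursive dilemmas. Naumov and Tao~\cite{nt25gap} considered multi-step mechanisms with perfect information and two outcomes. They proved that somebody is always responsible for the outcome exactly when the mechanism is an ``elected dictatorship''. They studied diffusion in~\cite{nt25dif}. Jiang and Naumov~\cite{jn25} turned from existence to verification. For a constraint given by a Boolean formula and a given order of the agents, they showed that the absence of a gap is $\Pi_3$-complete, while the absence of diffusion and the absence of both are $\Pi_2$-complete.

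Jiang and Naumov also observed that a good order can shrink the gap, that it cannot always remove it, and that it can create diffusion. They left open the problem of {\em design}: finding mechanisms that make the gap and the diffusion as small as possible. Mohsen and Naumov~\cite{mn26} have since solved a design problem of a different kind. In their work, the decision graph is fixed and given explicitly, and the designer redistributes its nodes among the agents so that every harmful outcome has a prescribed number of responsible agents.

In this article, every agent keeps her own actions, and the designer decides who acts when. The designer may choose the next agent after seeing the earlier actions, let several agents act at once, and call on the same agent repeatedly. There are doubly exponentially many such mechanisms. We show that, for monotone constraints and independent choices of bounded bias, a very simple one is nearly as good as the best. The guarantee holds for each such constraint separately and does not depend on the number of agents.

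\subsection{Monotone Constraints}\label{plant section}

Consider a plant whose three units share a cooling system. Each unit has a manager and ten inspectors. An inspector either checks the gauges or skips the check. A manager either reads the reports from her unit or ignores them. When a fault develops, an accident is averted exactly if, in at least one unit, some inspector checks and the manager reads.

This constraint is {\em monotone}: the actions of each agent can be ranked by safety, and switching to a safer action never causes an accident. The Yellow Light, Pollution, and Clemency constraints in~\cite{jn25} are monotone. So are quotas, emission caps, weighted votes, and requirements that a network stay connected. Coordination constraints, such as the Salsa Competition in~\cite{jn25}, usually are not.

As in~\cite{jn25}, we use the counterfactual notion of responsibility, which comes from the principle of alternative possibilities discussed by Frankfurt~\cite{f69}. An agent is responsible for an accident if, at some point, she had a strategy that would have averted it whatever the others did. To compare mechanisms, we measure the gap by its probability, and the diffusion by the largest number of agents who can be responsible together. For the plant, let each of the 33 agents choose by a fair coin. Then the probability of the gap is the share of action profiles that belong to it. The probability $q$ of an accident is about $1/8$ under any mechanism.

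\subsection{Panels}

If everybody at the plant acts at once, then nobody can avert the accident alone, and every accident falls into the gap. Suppose instead that one manager acts after all the others. She is responsible for an accident whenever one of her inspectors has checked. If all three managers act in the second round, then the gap occurs only when all thirty inspectors skip the check, see Table~\ref{plant table}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Agents in the second round & Gap & Diffusion\\
\midrule
nobody & $\approx 2^{-3}$ & 0\\
one manager & $\approx 2^{-12}$ & 1\\
three managers & $2^{-30}$ & 3\\
\bottomrule
\end{tabular}
\caption{Three mechanisms for the plant}
\label{plant table}
\end{table}

We call these {\em panel mechanisms}. A set of agents, the panel, is named in advance. Everybody else acts in the first round. The members of the panel see the result and then act simultaneously.

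\subsection{Panels are not Exactly Optimal}\label{row section}

Longer procedures can do better. Let four agents sit in a row, and suppose that harm is averted exactly if two neighbours both take the safe action. If they act from left to right, then the gap consists of the two profiles, out of sixteen, in which the first three agents take the risky action. As we will see, every panel leaves at least three profiles in the gap.

In a large system, one might expect a much greater advantage. An adaptive mechanism can spend its early rounds looking for an agent who happens to be decisive, and save that agent for the end. The agent may be a different one under different profiles. For constraints that are not monotone, this idea can remove the gap entirely even though no small panel is of any use. Our main result is that, under our assumptions, it gains at most a factor polynomial in $1/q$, however small the optimal gap is.

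\subsection{Groups and Higher-Order Responsibility}

Two standard ways to narrow the gap extend the notion of responsibility. One is to blame a group of agents who had a joint strategy to avert the harm~\cite{nt19}. The other is to blame an agent who could have prevented the gap itself, and to iterate this step~\cite{s24,jn25higher}. We treat both, for groups of at most $k$ agents and for responsibility of order at most $k$.

There is an obvious situation in which these gaps can be made small: some $k$ agents can make harm very unlikely on their own. They almost have a veto on it, and it suffices to let them act last. We show that, under our assumptions, this is the only situation in which the gap can be made very small.

\subsection{Contribution and Outline}

Our four theorems assume that the constraint is monotone, that all choices are independent, and that each agent takes her safest and her riskiest action with probability at least $\alpha$. The constant $C$ depends only on $\alpha$ and $k$.

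Theorem~\ref{panel theorem} gives a panel of at most $C\ln(1/q)$ agents whose gap is at most $q^{-C}$ times the gap of any mechanism. Its diffusion is at most $C$ times that of any mechanism in which the agents act one at a time. The panel can be found by a randomised algorithm in expected time polynomial in the input size and $1/q$. Thus, when $q$ is bounded away from zero, the design problem has a polynomial-time constant-factor approximation. This remains true when the optimal gap is far too small to be estimated by sampling.

Theorem~\ref{group theorem} shows that, for groups and for higher-order responsibility, a gap of $\varepsilon$ under any mechanism implies a gap of at most $\varepsilon^{1/C}$ when a suitable panel acts last. Theorem~\ref{veto theorem} shows that a gap of $\varepsilon$ also implies that some $k$ agents, acting without any information, can reduce the probability of harm to $\exp(1-(\ln(1/\varepsilon))^{1/(k+1)}/C)$. Theorem~\ref{committee theorem} applies this to responsibility for both outcomes. For $k=1$, it is an approximate counterpart of the theorem of Naumov and Tao~\cite{nt25gap} in which the dictator is known before the process starts. These last two theorems are in the spirit of the quantitative versions of Arrow's theorem~\cite{k02,m12}. We also prove that the size of the panel, the polynomial dependence on $1/q$, and the exponent $1/(k+1)$ cannot be improved in general.

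The difference between a group named in advance and a group chosen along the way resembles the difference between static and adaptive corruption in collective coin flipping~\cite{bl85,lls89,hk20}. Those works ask how many corruptions suffice against every protocol. We compare the two kinds of groups, of the same size, for a given constraint.

The proofs have two ingredients. The first, Lemma~\ref{merging lemma}, is a variant for many correlated profiles of Gladkov's Harris--Kleitman inequality for decision trees~\cite{g24}. It uses the same method of changing one variable at a time. The second, Lemma~\ref{exceptional lemma}, isolates $O(\log(1/q))$ exceptional variables. It is inspired by Talagrand's inequality on control by several points~\cite{t95} and uses coordinate-by-coordinate coupling in the manner of Marton~\cite{m86}. Related themes are the junta approximation of intersecting families~\cite{df09} and lower bounds on the probability that correlated points fall into the same set~\cite{hhm18}. We do not use the results of these papers in the proofs.

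After fixing the terminology, we introduce certificates for lower bounds on the gap in Section~\ref{certificate section} and construct them in Section~\ref{exceptional section}. Sections~\ref{panel section}--\ref{veto section} contain the four theorems, and Section~\ref{limits section} contains the examples that show their limits.

\section{Technical Results}

\subsection{Entropy}

By $\KL(P\|Q)=\sum_i P(i)\ln(P(i)/Q(i))$ we denote the relative entropy of two distributions on a finite set, and by $H$ the Shannon entropy in nats. We use the following standard facts~\cite{ct06}. Relative entropy obeys the chain rule, is jointly convex, and does not increase when the same map is applied to both distributions. Entropy is subadditive. Pinsker's inequality gives $(P(Y)-Q(Y))^2\le \KL(P\|Q)/2$ for each event $Y$. Also,
\begin{equation}\label{support}
\KL(P\|Q)\ge \ln(1/Q(Y))\quad\text{if }P(Y)=1,
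\end{equation}
with equality for $P=Q(\cdot\,|\,Y)$. Finally, for random variables $z$ and $E$, the mutual information of $z$ and $E$ is at most $H(E)$, and so
\begin{equation}\label{conditioning}
\Ex\,\KL(\Law(z\,|\,E)\|Q)\le \KL(\Law(z)\|Q)+H(E).
\end{equation}

\subsection{Formal Setting}

We separate what is given to the designer from what the designer chooses.

\begin{definition}\label{setting definition}
A {\bf\em setting} consists of
\begin{enumerate}
\item agents $1,\dots,n$, who own disjoint nonempty finite sets of variables $\vv_1,\dots,\vv_n$ with union $V$,
\item for each $v\in V$, a finite set of values $X_v\subseteq[0,1]$ that contains $0$ and $1$, and a distribution $\mu_v$ that gives each value a positive probability,
\item a nonempty set $D$ of ``violating'' profiles in the set $X=\prod_{v\in V}X_v$ of all profiles.
\end{enumerate}
\end{definition}
We write $\mu=\prod_v\mu_v$ and $q=\mu(D)$. For a group (set) of agents $G$, let $\vv_G=\bigcup_{a\in G}\vv_a$. Profiles are compared coordinatewise, and larger values are thought of as safer. A set $Y\subseteq X$ is a {\em down-set} if $x\le y$ and $y\in Y$ imply $x\in Y$.

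\begin{definition}
A setting is {\bf\em monotone} if $D$ is a down-set. For $0<\alpha\le 1/2$, it is {\bf\em $\alpha$-regular} if $\prod_{v\in\vv_a}\mu_v(0)\ge\alpha$ and $\prod_{v\in\vv_a}\mu_v(1)\ge\alpha$ for each agent $a$.
\end{definition}
In the model of~\cite{jn25}, all variables are Boolean and $D$ consists of the profiles that falsify the deontic constraint. Under the uniform distribution, such a setting is $2^{-r}$-regular if each agent owns at most $r$ variables. Conversely, because $\mu_v(0)\mu_v(1)\le 1/4$, in any $\alpha$-regular setting
\begin{equation}\label{few variables}
|\vv_a|\le \log_2(1/\alpha)\quad\text{for each agent }a.
\end{equation}

For $R\subseteq V$, let $x[z/R]$ be the profile that agrees with $z$ on $R$ and with $x$ elsewhere. In particular, $x[0/R]$ and $x[1/R]$ set all variables in $R$ to $0$ and to $1$, respectively.

\begin{definition}
A {\bf\em mechanism} is a rooted tree in which each non-leaf node is labelled with a nonempty set of variables and has one child for each assignment of values to them. The labels along each root-to-leaf path must partition $V$. A mechanism is
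\begin{enumerate}
\item {\bf\em turn-based} if the variables of each label belong to one agent,
\item {\bf\em sequential} if the labels along every path are $\vv_1,\dots,\vv_n$, arranged in one fixed order,
\item the {\bf\em panel mechanism} $P_S$ of a group $S$ if the labels along every path are $V\setminus\vv_S$ and then $\vv_S$, with an empty label omitted.
\end{enumerate}
\end{definition}
At each node, the owners of the variables in the label choose their values simultaneously, knowing all earlier choices. Leaves correspond to profiles, so each profile has its own {\em path}. A variable is {\em open} at a node if it does not occur in the label of a strict ancestor of that node.

A strategy of a group specifies, at each node, the values of the variables of the label that its members own. A group {\em can avoid} a set $Y\subseteq X$ at a node if it has a strategy under which no profile in $Y$ can be reached from that node. Note that the empty group can avoid $Y$ at the leaf of any profile outside $Y$.

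\begin{definition}\label{gap definition}
In a mechanism $M$, an agent is {\bf\em responsible} under a profile $x\in D$ if she can avoid $D$ at some node of the path of $x$. The largest number of agents responsible under one profile is $\dif(M)$. The {\bf\em $k$-gap} is the set of all $x\in D$ such that no group of at most $k$ agents can avoid $D$ at any node of the path of $x$. Its probability under $\mu$ is $\gap_k(M)$.
\end{definition}
For sequential mechanisms, this is the notion of responsibility used in~\cite{jn25}. Such a mechanism is gap-free if $\gap_1(M)=0$ and diffusion-free if $\dif(M)\le 1$.

From now until the end of Section~\ref{veto section}, we fix $\alpha$, an integer $k\ge 1$, and a monotone $\alpha$-regular setting.

\begin{lemma}\label{ability lemma}
Let $W$ be the set of variables open at a node of the path of $x$. A group $G$ can avoid $D$ at this node iff $x[0/W][1/W\cap\vv_G]\notin D$.
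\end{lemma}
\begin{proof}
Call this profile $y$. If $y\notin D$, then $G$ avoids $D$ by always choosing~$1$, because each resulting profile is at least $y$. Conversely, let $G$ follow a strategy that avoids $D$, and let all other agents choose $0$. The resulting profile is outside $D$ and is at most $y$. Hence, $y\notin D$.
\end{proof}

\subsection{Gap Certificates}\label{certificate section}

In this subsection, we give a way to bound the gaps of all mechanisms at once. By a {\em coupling} we mean a random family $z=(z^u)_{u\in U}$ of profiles, with $U$ finite and nonempty, such that the {\em columns} $z_v=(z^u_v)_{u\in U}$ for $v\in V$ are independent and each entry $z^u_v$ has law $\mu_v$. The entries of one column may depend on each other in any way.

A {\em decision tree} reads the variables of a profile $x$ one at a time. It uses the values seen so far to choose the next variable or to stop. Let $R(x)$ be the set of variables that it leaves unread.

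\begin{lemma}\label{merging lemma}
For any decision tree, any coupling $z$, any down-sets $(Y_u)_{u\in U}$, and a profile $x$ drawn from $\mu$ independently of $z$,
$$\Pr\big(x[z^u/R(x)]\in Y_u\text{ for all }u\big)\ge \Pr\big(z^u\in Y_u\text{ for all }u\big).$$
\end{lemma}
\begin{proof}
For a node $\xi$ of the tree, overwrite each profile $z^u$ with the values read before reaching $\xi$. Let $\Phi(\xi)$ be the probability that, for every $u$, the overwritten profile is in $Y_u$. The right-hand side of the inequality is the value of $\Phi$ at the root, and the left-hand side is its expected value at the leaf. Thus, it is enough to show that $\Phi(\xi)$ is at most the $\mu_v$-average of $\Phi$ over the children of $\xi$, where $v$ is the variable read at $\xi$.

Condition on all columns except $z_v$. Let $I_u$ be the set of values of $v$ that put the overwritten profile number $u$ into $Y_u$. Each $I_u$ is an initial segment of $X_v$, so these sets are nested. Hence,
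$$\Pr(z^u_v\in I_u\text{ for all }u)\le\min_u\mu_v(I_u)=\mu_v\Big(\bigcap_u I_u\Big).$$
Averaging over the other columns turns the first expression into $\Phi(\xi)$ and the last one into the average of $\Phi$ over the children.
\end{proof}

\begin{definition}\label{certificate definition}
For $j\ge 0$, a {\bf\em $j$-certificate} for a down-set $Y$ is a coupling $(z^u)_{u\in U}$ together with down-sets $(Y_u)_{u\in U}$ such that
\begin{equation}\label{certificate}
\text{if }x[z^u/R]\in Y_u\text{ for all }u,\text{ then }x[1/R]\in Y
\end{equation}
for each profile $x$, each value of $z$ of positive probability, each group $G$ of at most $j$ agents, and each $R\subseteq\vv_G$. Its {\bf\em weight} is $\Pr(z^u\in Y_u\text{ for all }u)$. The supremum of the weights of all $j$-certificates for $Y$ is $w_j(Y)$.
\end{definition}

\begin{lemma}\label{soundness lemma}
$\gap_k(M)\ge w_k(D)$ for each mechanism $M$.
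\end{lemma}
\begin{proof}
Consider the following decision tree. It follows the path of $x$ in $M$, reading each label one variable at a time. If it comes to a node of $M$ at which some group of at most $k$ agents can avoid $D$, then it picks one such group $G$, reads all open variables outside $\vv_G$, and stops. Otherwise, it stops at the leaf.

If $x$ is not in the $k$-gap, then such a node exists. (For $x\notin D$, the leaf is one.) Let $W$ be the set of variables open at the first such node. Then $R(x)=W\cap\vv_G$, and $x[1/R(x)]\ge x[0/W][1/R(x)]$. Thus, $x[1/R(x)]\notin D$ by Lemma~\ref{ability lemma}.

Now take any $k$-certificate for $D$. By statement~\eqref{certificate}, the event on the left-hand side of Lemma~\ref{merging lemma} implies that $x$ is in the $k$-gap. Therefore, $\gap_k(M)$ is at least the weight of the certificate.
\end{proof}

\begin{lemma}\label{product lemma}
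$w_0(Y)\ge\mu(Y)$, $w_j(X)=1$, and $w_j(Y\cap Y')\ge w_j(Y)w_j(Y')$ for all down-sets $Y,Y'$ and all $j\ge 0$.
\end{lemma}
\begin{proof}
For the first two statements, use one random profile with the down-set $Y$ or $X$, respectively. For the third, put two certificates side by side, with their couplings independent of each other.
\end{proof}

\subsection{Exceptional Variables}\label{exceptional section}

In this subsection, we construct certificates of large weight. Statement~\eqref{certificate} would hold with $Y_u=Y$ if each small set $R$ were filled with ones in one of the profiles $z^u$. We first build a coupling with this property. It may be impossible for all of its profiles to lie in $Y$: consider the set $Y=\{x\mid x_v=0\}$. We then show that it becomes fairly likely after a few exceptional variables are reset to $0$. Their owners will form the panel.

Let
$$K=k\lfloor\log_2(1/\alpha)\rfloor,\qquad N=\lceil 2K/\alpha\rceil,\qquad \kappa=K/N.$$
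Then $\kappa\le 1/4$ and $\mu_v(1)\ge\alpha\ge 2\kappa$ for each variable $v$. Let $U$ be the set of all pairs $(i,Q)$ such that $0\le i\le K$ and $Q$ is a $K$-element subset of $\{1,\dots,N\}$. The pairs with first component $i$ form {\em block} $i$. Let $m=|U|$.

If $\beta$ is a distribution on $X_v$ with $\beta(1)\ge\kappa$, then let $\tilde\beta=(\beta-\kappa\delta_1)/(1-\kappa)$, where $\delta_1$ is the point mass at $1$.

\begin{definition}\label{column definition}
Let $\beta=(\beta^u)_{u\in U}$ be distributions on $X_v$ such that $\beta^u(1)\ge\kappa$ for all $u$ outside block $j$. Then $\pi(\beta,j)$ is the law of the following column. For each block $i\ne j$, draw a uniform ``colour'' $c_i\in\{1,\dots,N\}$, independently. Given the colours, choose the entries independently:
\begin{enumerate}
\item an entry $u$ of block $j$ is drawn from $\beta^u$,
\item an entry $u=(i,Q)$ with $i\ne j$ equals $1$ if $c_i\in Q$, and is drawn from $\tilde\beta^u$ otherwise.
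\end{enumerate}
\end{definition}
Since $\Pr(c_i\in Q)=\kappa$, each entry $u$ has law $\beta^u$. Entries of different blocks are independent. We write $\pi(\mu_v,j)$ when all $\beta^u$ equal $\mu_v$, and define
$$\nu_v=\frac{1}{K+1}\sum_{j=0}^K\pi(\mu_v,j),\qquad \nu=\prod_{v\in V}\nu_v.$$
Thus, $\nu$ is the law of a coupling.

\begin{lemma}\label{cover lemma}
If $\nu(z)>0$ and $|R|\le K$, then there is $u\in U$ such that $z^u_v=1$ for all $v\in R$.
\end{lemma}
\begin{proof}
Each column $z_v$ is in the support of some $\pi(\mu_v,j_v)$. There are $K+1$ blocks, so some block $i$ differs from $j_v$ for all $v\in R$. For each $v\in R$, there is a colour such that $z_v^{(i,Q)}=1$ whenever $Q$ contains it. Choose $Q$ that contains all of these at most $K$ colours.
\end{proof}

\begin{lemma}\label{column lemma}
$\KL(\pi(\beta,j)\|\pi(\mu_v,j))\le\kappa^{-1}\sum_{u}\KL(\beta^u\|\mu_v)$ whenever $\pi(\beta,j)$ is defined.
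\end{lemma}
\begin{proof}
Recording the colours along with the column can only increase the relative entropy. The colours have the same law on both sides. Thus, by the chain rule, an entry $u$ contributes $\KL(\beta^u\|\mu_v)$ if it is in block $j$, and $(1-\kappa)\KL(\tilde\beta^u\|\tilde\mu_v)$ otherwise.

Let $\psi(s,t)=s\ln(s/t)-s+t$. This function is homogeneous of degree one, satisfies $0\le\psi(s,t)\le(s-t)^2/t$, and gives $\KL(P\|Q)=\sum_i\psi(P(i),Q(i))$. Hence,
\begin{align*}
(1-\kappa)\KL(\tilde\beta^u\|\tilde\mu_v)
&=\sum_{i\ne 1}\psi(\beta^u(i),\mu_v(i))+\psi(\beta^u(1)-\kappa,\mu_v(1)-\kappa)\\
&\le \KL(\beta^u\|\mu_v)+(\beta^u(1)-\mu_v(1))^2/\kappa.
\end{align*}
By Pinsker's inequality, this is at most $(1+\frac{1}{2\kappa})\KL(\beta^u\|\mu_v)$. Finally, $1+\frac{1}{2\kappa}\le\frac1\kappa$.
\end{proof}

Let $Y$ be a nonempty down-set. The following {\em alarm procedure} builds two random families of profiles, $(y^u)_{u\in U}$ and $(z^u)_{u\in U}$, and a random set $E\subseteq V$, which is initially empty. It visits the variables in an arbitrary fixed order. At variable $v$, let $\beta^u_v$ be the law of $x_v$ under $\mu(\cdot\,|\,Y)$, given that $x$ agrees with $y^u$ on all earlier variables. Each index $u$ raises an {\em alarm}, using a fresh independent coin, with probability
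\begin{equation}\label{alarm}
\min\{1,\ (\beta^u_v(1)-\mu_v(1))^2/\kappa^2\}.
\end{equation}
The columns $y_v$ and $z_v$ are then chosen as follows.

\vspace{1mm}\noindent
{\em Case 1}: there is no alarm. Pick a block $j$ uniformly, draw $y_v$ from $\pi(\beta_v,j)$, and let $z_v=y_v$.

\vspace{1mm}\noindent
{\em Case 2}: there are alarms in exactly one block $j$. Draw $y_v$ from $\pi(\beta_v,j)$, and let $z_v=y_v$.

\vspace{1mm}\noindent
{\em Case 3}: there are alarms in two or more blocks. Add $v$ to $E$. Draw each entry $y^u_v$ from $\beta^u_v$ and the column $z_v$ from $\nu_v$, all independently.

\vspace{1mm}
An index with $\beta^u_v(1)<\kappa$ raises an alarm with certainty, so the distributions in Cases 1 and 2 are defined. For any set $E\subseteq V$, let
$$Z_E=\{z\mid z^u[0/E]\in Y\text{ for all }u\},\qquad \cost(E)=|E|+\ln(1/\nu(Z_E)).$$
Finally, let $B=m(K+4)/\kappa^2$.

\begin{lemma}\label{exceptional lemma}
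The set $E$ built by the alarm procedure satisfies
$$\Ex\,\cost(E)\le B\ln(1/\mu(Y)).$$
\end{lemma}
\begin{proof}
Let $\ell=\ln(1/\mu(Y))$.

\begin{claim}\label{law claim}
Each profile $y^u$ has law $\mu(\cdot\,|\,Y)$. If $u$ and $u'$ are in different blocks, then $y^u$ and $y^{u'}$ are independent.
\end{claim}
\begin{proof-of-claim}
Condition on everything that happens before variable $v$, on the alarms at $v$, and, in Case 1, on the block $j$. In all three cases, the pair $(y^u_v,y^{u'}_v)$ has law $\beta^u_v\times\beta^{u'}_v$. The first factor depends only on the earlier values of $y^u$, and the second only on those of $y^{u'}$. Multiplying these conditional probabilities over $v$ shows that $(y^u,y^{u'})$ has law $\mu(\cdot\,|\,Y)\times\mu(\cdot\,|\,Y)$.
\end{proof-of-claim}

By this claim, the chain rule, and the case of equality in~\eqref{support}, for each $u$,
\begin{equation}\label{budget}
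\sum_v\Ex\,\KL(\beta^u_v\|\mu_v)=\ell.
\end{equation}
The claim also shows that the probability $p_v$ that index $u$ raises an alarm at $v$ does not depend on $u$. By~\eqref{alarm}, \eqref{budget}, and Pinsker's inequality,
\begin{equation}\label{few alarms}
\sum_v p_v\le \ell/(2\kappa^2).
\end{equation}

The next claim says that $E$ is not only small but also predictable. This is why the number of variables does not appear in our bounds.

\begin{claim}\label{entropy claim}
$\Ex|E|\le m\sum_v p_v$ and $H(E)\le 2m\sum_v p_v$.
\end{claim}
\begin{proof-of-claim}
A variable enters $E$ only if there is an alarm at it, which gives the first inequality. The probability~\eqref{alarm} is a function of $y^u$. Thus, by Claim~\ref{law claim}, two indices from different blocks both raise an alarm at $v$ with probability $p_v^2$. Hence, $\Pr(v\in E)\le(mp_v)^2$. The indicator of an event of probability $p$ has entropy at most $p\ln(e/p)\le 2\sqrt p$. The second inequality now follows from the subadditivity of entropy.
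\end{proof-of-claim}

\begin{claim}\label{divergence claim}
$\KL(\Law(z)\|\nu)\le m\ell/\kappa+m\ln(K+1)\sum_v p_v$.
\end{claim}
\begin{proof-of-claim}
Let $\lambda_v$ be the law of $z_v$ given everything before variable $v$ and the alarms at $v$. By the chain rule and convexity,
$$\KL(\Law(z)\|\nu)\le\sum_v\Ex\,\KL(\lambda_v\|\nu_v).$$
In Case 1, convexity and Lemma~\ref{column lemma} give $\KL(\lambda_v\|\nu_v)\le\kappa^{-1}\sum_u\KL(\beta^u_v\|\mu_v)$. In Case 2, the same bound holds with $\ln(K+1)$ added, because $\nu_v\ge\pi(\mu_v,j)/(K+1)$. This case has probability at most $mp_v$. In Case 3, $\lambda_v=\nu_v$. It remains to sum over $v$ and use~\eqref{budget}.
\end{proof-of-claim}

The profiles $z^u$ and $y^u$ agree outside $E$. Thus, $z^u[0/E]\le y^u\in Y$, and so $z\in Z_E$ with probability one. By~\eqref{support} and~\eqref{conditioning},
$$\Ex\ln(1/\nu(Z_E))\le\Ex\,\KL(\Law(z\,|\,E)\|\nu)\le\KL(\Law(z)\|\nu)+H(E).$$
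Together with Claim~\ref{entropy claim}, Claim~\ref{divergence claim}, and inequality~\eqref{few alarms}, this gives
$$\Ex\,\cost(E)\le\frac{m\ell}{\kappa}+\frac{m(3+\ln(K+1))\ell}{2\kappa^2}\le B\ell,$$
as required.
\end{proof}

\begin{definition}\label{good definition}
A group $S$ is {\bf\em good} for a nonempty down-set $Y$ if it is the set of owners of the variables in some set $E$ with $\cost(E)\le 4B\ln(1/\mu(Y))$.
\end{definition}
The cost is never negative. Thus, by Lemma~\ref{exceptional lemma} and Markov's inequality, the alarm procedure yields a good group with probability at least $3/4$. In particular, a good group exists. Let $A=4B(1+\ln(1/\alpha))$. This constant is at least $1$ and depends only on $\alpha$ and $k$. Each good group satisfies
\begin{equation}\label{good size}
|S|\le A\ln(1/\mu(Y))\qquad\text{and}\qquad\alpha^{|S|}\ge\mu(Y)^A.
\end{equation}

For a group $G$, define the down-set $Y^G=\{x\mid x[1/\vv_G]\in Y\}$. We write $Y^a$ for $Y^{\{a\}}$. An intersection of no sets is understood to be $X$.

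\begin{lemma}\label{recursion lemma}
If $S$ is good for $Y$ and $1\le j\le k$, then
$$w_j(Y)\ge\mu(Y)^A\; w_{j-1}\Big(\bigcap_{a\in S}Y^a\Big).$$
\end{lemma}
\begin{proof}
Let $E$ be as in Definition~\ref{good definition}. Put three independent parts side by side:
\begin{enumerate}
\item a coupling with law $\nu$, with the down-set $\{x\mid x[0/E]\in Y\}$ for each of its profiles,
\item one profile with law $\mu$, with the down-set $\{x\mid x_v=0\text{ for all }v\in E\}$,
\item any $(j-1)$-certificate for $\bigcap_{a\in S}Y^a$.
\end{enumerate}
The first two parts multiply the weight of the third by at least $\nu(Z_E)\alpha^{|E|}\ge\mu(Y)^A$. It remains to verify statement~\eqref{certificate}. Suppose that $|G|\le j$, that $R\subseteq\vv_G$, and that $x[z^u/R]\in Y_u$ for all indices $u$ of all three parts.

\vspace{1mm}\noindent
{\em Case 1}: $R\cap E=\varnothing$. By the second part, $x$ is $0$ on $E$. By~\eqref{few variables}, $|R|\le K$. Thus, by Lemma~\ref{cover lemma}, $x[z^u/R]=x[1/R]$ for some index $u$ of the first part. Hence, $x[1/R]=x[1/R][0/E]\in Y$.

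\vspace{1mm}\noindent
{\em Case 2}: $R\cap E\ne\varnothing$. Then there is an agent $a\in G\cap S$. Let $R'=R\setminus\vv_a$ and $x'=x[0/R\cap\vv_a]$. For each index $u$ of the third part, $x'[z^u/R']\le x[z^u/R]$, and so $x'[z^u/R']\in Y_u$. The variables in $R'$ belong to at most $j-1$ agents. Thus, the third part gives $x'[1/R']\in Y^a$. In other words, $x'[1/R'][1/\vv_a]\in Y$. This profile is at least $x[1/R]$. Hence, $x[1/R]\in Y$.
\end{proof}

\subsection{Individual Responsibility}\label{panel section}

We now compare the certificates with panel mechanisms. The first lemma is stated for any $k$ because it is needed again in the next subsection.

\begin{lemma}\label{panel lemma}
Let $S$ be a group, and let $Y$ be an intersection of sets of the form $D^G$ with $G\subseteq S$ and $|G|\le k$. Then $\gap_k(P_S)\le\alpha^{-|S|}\mu(Y)$.
\end{lemma}
\begin{proof}
Let $x$ be in the $k$-gap of $P_S$. Its path has a node at which the set of open variables is $\vv_S$. By Lemma~\ref{ability lemma}, $x[0/\vv_S]\in D^G$ for each $G\subseteq S$ with $|G|\le k$. Thus, $x[0/\vv_S]\in Y$. The probability of the last event equals the probability of $Y$ given that all variables in $\vv_S$ are $0$. That condition has probability at least $\alpha^{|S|}$.
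\end{proof}

\begin{lemma}\label{diffusion lemma}
$\dif(P_S)\le|S|+\alpha^{-1}\ln(1/q)$ for each group $S$, and $\dif(M)\ge\ln(1/q)/\ln(1/\alpha)$ for each turn-based mechanism $M$.
\end{lemma}
\begin{proof}
An agent outside $S$ can be responsible in $P_S$ only if she can avoid $D$ at the root. Suppose that $h$ agents can do so. By Lemma~\ref{ability lemma}, none of them sets all her variables to $1$ under a violating profile. Thus, $q\le(1-\alpha)^h\le e^{-\alpha h}$, which proves the first inequality.

For the second, call a node of $M$ {\em unsafe} if some violating profile can be reached from it. Call an unsafe node {\em critical} if it has a child that is not unsafe. Walk down from the root, which is unsafe. At a critical node, set the variables of the label to $0$. At any other node, draw them from $\mu$. Because $D$ is a down-set, the walk visits only unsafe nodes, and so it ends at a profile $x\in D$.

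The agent who acts at a critical node on the path of $x$ is responsible under $x$. Hence, the variables that were set to $0$ without being drawn belong to at most $\dif(M)$ agents. Thus, the walk ends at $x$ with probability at most $\mu(x)\alpha^{-\dif(M)}$. Summing over $x\in D$ gives $1\le q\alpha^{-\dif(M)}$.
\end{proof}

In the next lemma, an algorithm may draw a sample from $\mu_v$, or test whether a profile is in $D$, in one step. For a constraint given by a formula, the test is an evaluation of that formula. The {\em size} of a setting is $\sum_v|X_v|$.

\begin{lemma}\label{algorithm lemma}
For fixed $\alpha$ and $k$, a randomised algorithm outputs a good group for $D$ with probability at least $2/3$. Its expected running time is at most $1/q$ times a polynomial in the size of the setting.
\end{lemma}
\begin{proof}
Run the alarm procedure for $Y=D$, without the profiles $z^u$, and output the owners of the variables in $E$. In place of $\beta^u_v$, use the empirical distribution $\hat\beta^u_v$ of $h$ independent samples from it. To get one sample, complete the already chosen part of $y^u$ according to $\mu$, repeat until the result is in $D$, and return the value of $v$.

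The expectation of $\hat\beta^u_v$ is $\beta^u_v$, so each $y^u$ still has law $\mu(\cdot\,|\,D)$. Let $F$ range over the events that fix all variables before $v$ and intersect $D$. The expected number of attempts per sample is
$$\sum_F\frac{\mu(F\cap D)}{q}\cdot\frac{\mu(F)}{\mu(F\cap D)}\le\frac1q.$$

Now run the exact and the empirical procedures together, and suppose that they agree before variable $v$. Let $\Delta_u$ be the total variation distance between $\hat\beta^u_v$ and $\beta^u_v$. By the Cauchy--Schwarz inequality, $\Ex\Delta_u\le\sqrt{|X_v|/h}$. Expression~\eqref{alarm} is $(2/\kappa)$-Lipschitz in $\beta^u_v(1)$. Thus, the alarms of index $u$ can be made to differ with probability at most $2\Delta_u/\kappa$. If all alarms agree, then use the same block $j$ and the same colours in both procedures. The entries $y^u_v$ can then be made to differ with probability at most $\Delta_u/(1-\kappa)\le 2\Delta_u/\kappa$.

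Hence, the two sets $E$ differ with probability at most $(4m/\kappa)\sum_v\sqrt{|X_v|/h}$. A polynomial value of $h$ makes this at most $1/12$. The output is then good with probability at least $3/4-1/12=2/3$.
\end{proof}

\begin{theorem}\label{panel theorem}
For each $\alpha$, there is a constant $C$ such that every monotone $\alpha$-regular setting has a group $S$ for which
\begin{enumerate}
\item $|S|\le C\ln(1/q)$,
\item $\gap_1(P_S)\le q^{-C}\gap_1(M)$ for each mechanism $M$,
\item $\dif(P_S)\le C\,\dif(M)$ for each turn-based mechanism $M$.
\end{enumerate}
For fixed $\alpha$, a randomised algorithm finds such a group with probability at least $2/3$, in expected time polynomial in the size of the setting and $1/q$.
\end{theorem}
\begin{proof}
Let $k=1$, let $S$ be any good group for $D$, and let $Y=\bigcap_{a\in S}D^a$. Item 1 is a part of~\eqref{good size}. By Lemmas~\ref{soundness lemma}, \ref{recursion lemma}, \ref{product lemma}, and~\ref{panel lemma}, followed by~\eqref{good size},
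$$\gap_1(M)\ge w_1(D)\ge q^A\mu(Y)\ge q^A\alpha^{|S|}\gap_1(P_S)\ge q^{2A}\gap_1(P_S).$$
This proves item 2. Item 3 follows from~\eqref{good size} and Lemma~\ref{diffusion lemma}. The algorithm is that of Lemma~\ref{algorithm lemma}.
\end{proof}

\subsection{Group and Higher-Order Responsibility}\label{group section}

The following definition is that of~\cite{s24,jn25higher}, stated for our mechanisms.

\begin{definition}
For a mechanism $M$, let $D^{(0)}=D$. Let $D^{(j+1)}$ be the set of all $x\in D^{(j)}$ such that no single agent can avoid $D^{(j)}$ at any node of the path of $x$. The set $D^{(k)}$ is the {\bf\em gap of order $k$}, and its probability is $\hgap_k(M)$.
\end{definition}

\begin{lemma}\label{order lemma}
$\gap_k(M)\le\hgap_k(M)$ for each mechanism $M$, with equality if $M$ is sequential.
\end{lemma}
\begin{proof}
We show by induction on $j$ that if $x\notin D^{(j)}$, then some group of at most $j$ agents can avoid $D$ on the path of $x$. For $j=0$, take the empty group at the leaf. For the step, it is enough to consider $x\in D^{(j)}\setminus D^{(j+1)}$. Then some agent $a$ can avoid $D^{(j)}$ at a node $\xi$ of the path of $x$. Let $y$ be the profile reached from $\xi$ when $a$ follows her strategy and all others choose $0$. Since $y\notin D^{(j)}$, a group $G$ of at most $j$ agents can avoid $D$ at a node $\xi'$ of the path of $y$. If $\xi'$ is not below $\xi$, then it is on the path of $x$, and we are done. Otherwise, let $W$ and $W'$ be the sets of variables open at $\xi$ and $\xi'$. By the choice of $y$,
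$$y[0/W'][1/W'\cap\vv_G]\le x[0/W][1/W\cap\vv_{G\cup\{a\}}].$$
Thus, $G\cup\{a\}$ can avoid $D$ at $\xi$ by Lemma~\ref{ability lemma}.

For a sequential mechanism, we prove the converse, also by induction on $j$. Suppose that a group $G$ of at most $j$ agents can avoid $D$ at a node of the path of $x$. If no member of $G$ is still to act, then $x\notin D$. Otherwise, let $a$ be the next member to act. By Lemma~\ref{ability lemma}, $G$ can still avoid $D$ at the node of this path where $a$ acts, and $G\setminus\{a\}$ can avoid $D$ at the child in which $a$ has set all her variables to $1$. By the induction hypothesis, no profile reachable from that child is in $D^{(j-1)}$. Thus, $a$ can avoid $D^{(j-1)}$ on the path of $x$. Hence, $x\notin D^{(j)}$.
\end{proof}

\begin{theorem}\label{group theorem}
For each $\alpha$ and $k$, there is a constant $C$ such that every monotone $\alpha$-regular setting has a group $S$ for which
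$$\gap_k(P_S)\le\gap_k(M)^{1/C}\qquad\text{and}\qquad\hgap_k(M_S)\le\hgap_k(M)^{1/C}$$
for each mechanism $M$ and each sequential mechanism $M_S$ in which the members of $S$ act last. If $\gap_k(P_S)>0$, then also $|S|\le C\ln(1/\gap_k(P_S))$.
\end{theorem}
\begin{proof}
Each set of open variables that occurs on a path of $P_S$ also occurs on the path of the same profile in $M_S$. Thus, by Lemma~\ref{ability lemma} and Lemma~\ref{order lemma},
$$\hgap_k(M_S)=\gap_k(M_S)\le\gap_k(P_S).$$
Hence, again by Lemma~\ref{order lemma}, the second inequality of the theorem follows from the first. We may assume that no panel mechanism has an empty $k$-gap, since otherwise there is nothing left to prove.

Let $Y_0=D$ and $T_0=\varnothing$. For $j=1,\dots,k$, choose a good group $S_j$ for $Y_{j-1}$, and let
$$Y_j=\bigcap_{a\in S_j}Y_{j-1}^a,\qquad T_j=T_{j-1}\cup S_j.$$
The set $Y_j$ is the intersection of the sets $D^{\{a_1,\dots,a_j\}}$ over all $a_1\in S_1,\dots,a_j\in S_j$. Thus, by Lemma~\ref{panel lemma},
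\begin{equation}\label{level}
0<\gap_k(P_{T_j})\le\alpha^{-|T_j|}\mu(Y_j).
\end{equation}
In particular, $Y_j$ is nonempty, so the construction can continue. Inequality~\eqref{level} also holds for $j=0$.

Let $\ell_j=\ln(1/\mu(Y_j))$ and $\sigma_j=\ell_0+\dots+\ell_j$, with $\sigma_{-1}=0$. By~\eqref{good size}, $|T_j|\le A\sigma_{j-1}$ and $\alpha^{|T_j|}\ge e^{-A\sigma_{j-1}}$. Let $S$ be the group among $T_0,\dots,T_k$ whose panel mechanism has the smallest $k$-gap, and let $g=\ln(1/\gap_k(P_S))$. Then inequality~\eqref{level} gives $\ell_j\le g+A\sigma_{j-1}$. Hence, $\sigma_j\le g+(1+A)\sigma_{j-1}$, and so $\sigma_k\le(2+A)^kg$.

On the other hand, Lemma~\ref{soundness lemma}, $k$ applications of Lemma~\ref{recursion lemma}, and Lemma~\ref{product lemma} give
$$\gap_k(M)\ge w_k(Y_0)\ge e^{-A\sigma_{k-1}}w_0(Y_k)\ge e^{-A\sigma_k}.$$
Therefore, the theorem holds with $C=A(2+A)^k$.
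\end{proof}

\subsection{Veto Groups}\label{veto section}

In this subsection, we show that a small gap requires a concentration of power.

\begin{definition}
The {\bf\em residual risk} of a monotone setting is $\rho_k=\min_{|G|\le k}\mu(D^G)$.
\end{definition}
This is the smallest probability of a violation that $k$ agents, named in advance, can achieve by taking their safest actions. If these agents form the panel, then the $k$-gap is at most $\rho_k$ by Lemma~\ref{ability lemma}. The next theorem is a converse.

\begin{theorem}\label{veto theorem}
For each $\alpha$ and $k$, there is a constant $C$ such that, for every monotone $\alpha$-regular setting and every mechanism $M$,
\begin{enumerate}
\item if $\rho_k>0$, then $\gap_k(M)\ge q^{\,C(1+\ln(1/\rho_k))^k}$,
\item if $\gap_k(M)\le\varepsilon$, where $0<\varepsilon\le 1$, then
$\rho_k\le\exp\big(1-(\ln(1/\varepsilon))^{1/(k+1)}/C\big)$.
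\end{enumerate}
Both statements also hold with $\hgap_k$ in place of $\gap_k$.
\end{theorem}
\begin{proof}
We may assume that $\rho_k>0$. Let $L=\ln(1/\rho_k)$. We show by induction on $j\le k$ that, for each group $G$ of at most $k-j$ agents,
\begin{equation}\label{veto induction}
1+\ln(1/w_j(D^G))\le(1+AL)^{j+1}.
\end{equation}
Let $\ell_G=\ln(1/\mu(D^G))$, so that $\ell_G\le L$. For $j=0$, inequality~\eqref{veto induction} follows from Lemma~\ref{product lemma}. For $j\ge 1$, take a good group $S$ for $D^G$. Note that $(D^G)^a=D^{G\cup\{a\}}$ and $|S|\le A\ell_G$. By Lemma~\ref{recursion lemma}, Lemma~\ref{product lemma}, and the induction hypothesis,
\begin{equation}\label{veto step}
\ln\frac{1}{w_j(D^G)}\le A\ell_G+\sum_{a\in S}\ln\frac{1}{w_{j-1}(D^{G\cup\{a\}})}\le A\ell_G(1+AL)^j.
\end{equation}
This implies~\eqref{veto induction}.

Now let $j=k$ and $G=\varnothing$, and apply Lemma~\ref{soundness lemma}. Inequality~\eqref{veto step} gives item~1 with $C=A^{k+1}$. Inequality~\eqref{veto induction} gives $\ln(1/\varepsilon)\le(1+AL)^{k+1}$, and item~2 follows. The last statement of the theorem follows from Lemma~\ref{order lemma}.
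\end{proof}

For $k=1$ and fixed $q$, item 1 says that the smallest gap and the residual risk are polynomially related.

In a vote, as in~\cite{nt25gap}, agents may be held responsible for either outcome. The $k$-gap for the outcome $X\setminus D$ is defined by replacing $D$ with $X\setminus D$ in Definition~\ref{gap definition}.

\begin{theorem}\label{committee theorem}
For each $\alpha$ and $k$, there is a constant $C$ with the following property. Suppose that, in a monotone $\alpha$-regular setting with $D\ne X$, some mechanism has $k$-gap of probability at most $\varepsilon\in(0,1]$ for each of the outcomes $D$ and $X\setminus D$. Then there is a group of at most $2k-1$ agents that brings about $D$ by choosing all zeros, and $X\setminus D$ by choosing all ones, in each case with probability at least
$$1-C\exp\big(-(\ln(1/\varepsilon))^{1/(k+1)}/C\big).$$
\end{theorem}
\begin{proof}
Let $\delta$ be the bound in item 2 of Theorem~\ref{veto theorem}. There is a group $G_1$ of at most $k$ agents such that $D$ has probability at most $\delta$ when they choose all ones. Replacing each value $s$ with $1-s$ turns $X\setminus D$ into a down-set and preserves $\alpha$-regularity. Thus, there is also a group $G_0$ of at most $k$ agents such that $X\setminus D$ has probability at most $\delta$ when they choose all zeros.

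If the two groups intersect, then their union has the required property by monotonicity. Otherwise, condition on $G_1$ choosing all ones and $G_0$ choosing all zeros. Each of the two outcomes then has probability at most $\delta\alpha^{-k}$. Hence, $2\delta\alpha^{-k}\ge 1$. In this case, the bound of the theorem is not positive, provided that $C$ is at least $2e\alpha^{-k}$ and at least the constant of Theorem~\ref{veto theorem}.
\end{proof}

\subsection{Limits of the Results}\label{limits section}

In the three lemmas of this subsection, each agent owns one uniform Boolean variable. Thus, the settings are $\frac12$-regular. The first lemma generalises the plant of Section~\ref{plant section} to a longer chain of command.

\begin{lemma}\label{hierarchy lemma}
For all integers $k\ge 1$ and $1\le s\le t$, there is a monotone setting with a sequential mechanism $M$ such that
$$2^{-s}\le q\le(1-2^{-k-1})^s,\qquad 2^{-(k+1)t}\le\rho_k\le 2^{-t},\qquad\gap_k(M)\le 2^{-st^k}.$$
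If $k=1$, then $\gap_1(P_S)\ge 2^{t-s}\gap_1(M)$ for each group $S$ with $|S|<s$.
\end{lemma}
\begin{proof}
Take a tree in which the root has $s$ children, each vertex of depth $1,\dots,k$ has $t$ children, and the vertices of depth $k+1$ are leaves. The agents are the vertices other than the root. A profile is outside $D$ exactly if all $k+1$ agents on some branch choose $1$. In $M$, deeper agents act first. If some leaf chooses $1$, then its $k$ ancestors other than the root can avoid $D$. There are $st^k$ leaves, which gives the bound on $\gap_k(M)$.

A profile is violating if the $s$ agents of depth $1$ all choose $0$, and there are $s$ branches with no agents in common. This gives the bounds on $q$. If the top $k$ agents of a branch choose $1$, then a violation requires $t$ leaves to choose $0$. Thus, $\rho_k\le 2^{-t}$. Next, consider any group $G$ of at most $k$ agents. Each branch has a topmost agent outside $G$, and her parent is the root or a member of $G$. There are at most $s+kt\le(k+1)t$ such agents. If they all choose $0$, then the profile is in $D^G$. Thus, $\rho_k\ge 2^{-(k+1)t}$.

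Finally, let $k=1$ and $|S|<s$. Consider the profiles in which all agents of depth $1$, and all children of members of $S$, choose $0$. By Lemma~\ref{ability lemma}, they are in the $1$-gap of $P_S$. Their probability is at least $2^{-s-(s-1)t}=2^{t-s}2^{-st}$.
\end{proof}

For fixed $k$, in these settings $\ln(1/q)=\Theta(s)$ and $\ln(1/\rho_k)=\Theta(t)$, while $\ln(1/\gap_k(M))=\Omega(st^k)$. Thus, item 1 of Theorem~\ref{veto theorem} is optimal up to the value of $C$. Taking $s=t$ shows that the exponent $1/(k+1)$ in item 2 cannot be increased. By Lemma~\ref{order lemma}, the same is true for higher-order responsibility. Letting $t$ grow for fixed $s$ shows that a panel may need $\log_2(1/q)$ members to achieve any approximation factor that depends only on $q$.

The next lemma shows that the factor in item 2 of Theorem~\ref{panel theorem} must be polynomial in $1/q$, even for panels of unlimited size.

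\begin{lemma}
For each $h\ge 1$, there is a monotone setting with $q=2^{-h}$ and a sequential mechanism $M$ such that $\gap_1(M)\le(2/16)^h$, while $\gap_1(P_S)\ge(3/16)^h$ for each group $S$.
\end{lemma}
\begin{proof}
Take $h$ disjoint rows of four agents, as in Section~\ref{row section}. A profile is outside $D$ exactly if two neighbours in some row both choose $1$. Eight of the sixteen assignments to a row have no such pair, so $q=2^{-h}$. In $M$, each row acts from left to right. If one of the first three agents of a row chooses $1$, then the next agent can avoid $D$. This gives the bound on $\gap_1(M)$.

For a group $S$, let $S'$ be the set of agents outside $S$ who have a neighbour in $S$. By Lemma~\ref{ability lemma}, each violating profile in which all agents in $S'$ choose $0$ is in the $1$-gap of $P_S$. Each row has at most two agents in $S'$. Thus, each row has at least three assignments that contain at most one $1$ and are $0$ on $S'$.
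\end{proof}

The last two examples are based on the tribes function of Ben-Or and Linial~\cite{bl85}. The first of them shows that monotonicity is needed.

\begin{lemma}
For each $b\ge 2$, there is a non-monotone setting with $q\ge 1/e$ and a sequential mechanism $M$ such that $\gap_1(M)=0$, while the following holds for each group $S$ of $h$ agents. Whatever $S$ does, a violation has probability at least $q-h2^{h-b}$. Also, $\gap_1(P_S)\ge q-h2^{h-b}$.
\end{lemma}
\begin{proof}
Take $2^b$ teams of $b$ agents. A team is {\em complete} if all its members choose $1$. A profile is violating if exactly one team is complete. Then $q=(1-2^{-b})^{2^b-1}\ge 1/e$. In $M$, the first $b-1$ members of all teams act first, followed by the last members. Call a team {\em live} if its first $b-1$ members choose~$1$. Under a violating profile, some team is live. The last member of the last live team knows how many other teams will be complete, and she decides whether to add one to this number. Thus, she can avoid $D$.

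With probability at least $1-h2^{h-b}$, each team that meets $S$ has a member outside $S$ who chooses $0$. In that event, the actions of $S$ do not affect the outcome. In addition, no single agent can avoid $D$ at the root of $P_S$ if she acts in the first round, because the others may spoil her team and complete exactly one other team. A member of $S$ who can avoid $D$ at the root can also do so in the second round. Both lower bounds follow.
\end{proof}

Finally, the constants must depend on $\alpha$. Let each agent choose $1$ with probability $\alpha=1/h$, for an integer $h\ge 2$. Take $h^b$ teams of $b$ agents, and let a profile be violating if no team is complete. In a sequential mechanism, the last member of any live team can avoid $D$. Thus, the $1$-gap has probability at most $(1-h^{1-b})^{h^b}\le e^{-h}$. At the same time, $q$ and $\rho_1$ both tend to $1/e$ as $b$ grows. Hence, for $k=1$, the constant in Theorem~\ref{veto theorem} is at least $1/(2\alpha)$.

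\section{Conclusion}

Checking that a given mechanism has no responsibility gap is intractable in general~\cite{jn25}. We have shown that a nearly best mechanism can nevertheless be simple, provided that the constraint is monotone, the choices are independent, and no agent's safest or riskiest action is too rare. Under these assumptions, a small panel that acts last comes within a factor $q^{-O(1)}$ of the smallest gap and within a constant factor of the diffusion of any turn-based mechanism. It can be found efficiently unless violations are very rare. For groups of a fixed size and for responsibility of a fixed order, a panel is optimal up to a constant power, and a very small gap requires a fixed group that almost has a veto on the harm.

The constants that our proofs give are large, and we have not determined their best values. We also do not know whether the panel of Theorem~\ref{group theorem} can be found efficiently for $k\ge 2$, or which forms of dependence between the agents' choices the theorems can tolerate.

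\end{document}
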